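# Multi-depot routing with split deliveries: A short proof that path-forcing constraints give only a relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gouveia, Leitner and Ruthmair showed that their edge-variable formulation of the multi-depot split-delivery vehicle routing problem (MDSDVRP) does not force vehicles to return to their own depot, even when all multi-leg path-forcing constraints are included. Their proof uses two reduction lemmas and a case analysis. We give a proof that needs neither. It rests on an integer point with two depots and ten customers, which satisfies the constraints because a triangle crosses a cut an even number of times, and which is infeasible by parity. This point is also the midpoint of two feasible solutions. Hence no linear system that is valid for all feasible solutions can exclude it, even with additional continuous variables.

**Keywords:** vehicle routing, multi-depot, split-delivery, valid inequalities, parity

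## 1 Introduction

Routing models with one variable per edge record how often an edge is traversed, but not by which vehicle. With several depots, further constraints are therefore needed to bring each vehicle back to its origin. When every customer is visited once, this is achieved by the path-elimination (PE) constraints of Belenguer et al. (2011) or the path-forcing (PF) constraints of Bektaş et al. (2017). Split deliveries make the task harder, since routes from different depots may meet at a customer.

Gouveia et al. (2023) extended both families to the MDSDVRP and showed that the resulting *multi-leg PF constraints* dominate their other depot-consistency constraints. Their central theoretical result is that the model nevertheless remains a relaxation (Theorem 9 and Corollary 5; numbering and comparisons refer to their preprint of October 27, 2021). This is the depot-related reason why their algorithm needs a separate feasibility check. Their proof, the only one we know, uses an example with three depots and eleven customers. One lemma restricts attention to connected customer sets, a second removes certain customers from these sets, and the remaining inequalities are checked by cases.

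Two ideas used below come from elsewhere. Comparing an edge with a cut through it by means of a cycle is the easy direction of Seymour's (1979) description of sums of circuits. It is also well known that integer sums of circuits must in addition have even cuts, see, e.g., Alspach et al. (1994). The midpoint argument of Section 3.2 follows Walter (2021), who exhibited two solutions of the graphical traveling salesperson problem whose midpoint is integral but has nodes of odd degree. Odd degrees are excluded in the present model by integer degree variables, so our example places the parity violation between a depot and a group of customers. No result of these papers is needed in our proofs.

### 1.1 Scientific contribution and outline

This note contains the following:

- A proof of Theorem 9 of Gouveia et al. (2023) that treats all multi-leg PF constraints at once, without lemmas or cases (Theorem 1).
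- A proof that the same example survives every linear system that is valid for all feasible solutions and has no additional integer variables (Theorem 2 and Corollary 2).
- For completeness, a small example for the companion result on vehicle capacities (Theorem 3).

Section 2 recalls the model. Sections 3 and 4 treat depot-consistency and capacity constraints, respectively, and Section 5 concludes. All proofs are in the appendix.

### 1.2 Notation

The graph $G=(V,E)$ has depots $D$ and customers $C=V\setminus D$. It contains all depot-customer edges $E_D$ and all customer-customer edges $E_C$, with nonnegative metric costs $c_e$. Customer $i$ has demand $q_i\in\mathbb N$, and $K$ vehicles of capacity $Q$ are available. For disjoint $S,T\subseteq V$, let $\delta(S,T)$ be the set of edges between $S$ and $T$, let $\delta(S)=\delta(S,V\setminus S)$, and let $E(S)$ be the set of edges inside $S$. We write $x(F)=\sum_{e\in F}x_e$, and likewise for other vectors. A *route* is a closed walk $(d,u_1,\dots,u_\ell,d)$ with $d\in D$ and distinct customers $u_1,\dots,u_\ell$.

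## 2 Basic model

In the formulation of Gouveia et al. (2023), $x_e$ counts the traversals of edge $e$ and $z_i$ counts the visits to node $i$. Variable $y_i$ separately counts single-customer routes to $i$. Each of these has cost $c_i$ and starts at a fixed closest depot, and $N_{\mathrm L}(d)$ is the set of customers for which this depot is $d$. All variables are nonnegative integers.

$$
\begin{aligned}
\min\ & \textstyle\sum_{e\in E}c_ex_e+\sum_{i\in C}c_iy_i && &&\text{(1a)}\\
& x(\delta(i))+2y_i=2z_i && \forall i\in C &&\text{(1b)}\\
& x(\delta(d))+2y(N_{\mathrm L}(d))=2z_d && \forall d\in D &&\text{(1c)}\\
& z(D)\le K && &&\text{(1d)}\\
& x(E(S))\le |S|-1 && \forall\, \emptyset\ne S\subseteq C &&\text{(1e)}\\
& \text{capacity constraints} && &&\text{(1f)}\\
& \text{depot-consistency constraints} && &&\text{(1g)}\\
& x_{di}\le\min\{K,q_i\} && \forall \{d,i\}\in E_D &&\text{(1h)}\\
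& x_e\le 1 && \forall e\in E_C &&\text{(1i)}\\
& y_i\le\lceil q_i/Q\rceil && \forall i\in C &&\text{(1j)}\\
& \lceil q_i/Q\rceil\le z_i\le\min\{K,q_i\} && \forall i\in C &&\text{(1k)}
\end{aligned}
$$

We read the symbol $d_i$ in the preprint's bounds as $q_i$, and impose (1k) only at customers since depots have no demand.

A *candidate solution* is an integer point satisfying (1b)–(1e) and (1h)–(1k). It is *depot-consistent* if $x$ is the sum of the edge-traversal vectors of some routes. It is *feasible* if these routes can be chosen so that, together with those counted by $y$, they deliver all demands within the capacity $Q$.

The families proposed for (1f) are the rounded capacity constraints and the $y$CAPs, stated for all $S\subseteq C$:

$$x(E(S))\le z(S)-\lceil q(S)/Q\rceil, \tag{2}$$

$$x(E(S))\le z(S)-q(S)/Q-\sum_{i\in S:\,q_i<Q}(1-q_i/Q)\,y_i. \tag{3}$$

Both examples below have $y=0$, in which case (2) implies (3).

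## 3 Depot-consistency constraints

### 3.1 Path-forcing based constraints

Choose $S\subseteq C$, customers $i_1,\dots,i_k\in S$, and pairwise disjoint sets $I_1,\dots,I_k\subseteq D$ with union $D'$. The corresponding multi-leg PF constraint is

$$2\sum_{j=1}^k x(\delta(i_j,I_j))\le x\big(\delta(S,(C\cup D')\setminus S)\big), \tag{4}$$

and, for distinct $i_1,\dots,i_k$, the multi-leg PE constraint is

$$\sum_{j=1}^k x(\delta(i_j,I_j))+y(S)+x(E(S))\le z(S). \tag{5}$$

Our instance has $D=\{1,2\}$, $C=\{3,\dots,12\}$, $K=6$, $q_i=3$ for all $i\in C$, and $Q=q(C)=30$. The costs are irrelevant. Customers 3 and 8 are called *hubs* and the other customers *leaves*. Each depot $d$ is joined to each hub $h$ by a *diamond* $T_{dh}$, which consists of the two triangles $(d,u,h)$ and $(d,v,h)$ through two leaves $u,v$ of its own, see Figure 1.

```
      u            diamond     d    h    u    v
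     / \           T_{1,3}     1    3    4    5
    d---h          T_{2,3}     2    3    6    7
     \ /           T_{1,8}     1    8    9   10
      v            T_{2,8}     2    8   11   12
```

Figure 1: The four edge-disjoint diamonds.

Let $\bar x_e=1$ on the twenty edges of these diamonds and $\bar x_e=0$ elsewhere, and let $\bar y=0$. Let $\bar z_i=3$ at depots and hubs and $\bar z_i=1$ at leaves.

**Theorem 1.** *The point $(\bar x,\bar y,\bar z)$ solves formulation (1) with constraints (2) and (3) in place of (1f) and all multi-leg PF constraints (4) in place of (1g). It is not depot-consistent. It is therefore infeasible for the MDSDVRP, although no vehicle can be overloaded in this instance.*

This is Theorem 9 of Gouveia et al. (2023), with two depots instead of three. Their Theorem 5 and Corollaries 2 and 5 are covered by the next statement.

**Corollary 1.** *Formulation (1) with constraints (4), (5), or both in place of (1g) admits infeasible solutions even if the vehicle capacity is not restrictive.*

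### 3.2 Arbitrary valid inequalities

Gouveia et al. (2023, Section 8) ask whether linear inequalities can enforce depot-consistency without a significant number of additional variables. The same example gives a negative answer when the inequalities must hold for all feasible solutions and the additional variables are continuous.

**Theorem 2.** *The point $(\bar x,\bar y,\bar z)$ is the midpoint of two feasible candidate solutions.*

**Corollary 2.** *For the instance of Section 3.1, consider any system of linear inequalities in $(x,y,z)$ and additional continuous variables. If every feasible candidate solution extends to a solution of this system, then so does $(\bar x,\bar y,\bar z)$.*

Corollary 2 does not apply to cuts that may also remove feasible solutions, such as the feasibility cuts in the algorithm of Gouveia et al. (2023). Nor does it show a gap in the optimal value, because the midpoint of two feasible solutions is never cheaper than both.

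## 4 Capacity constraints

The other half of the relaxation result of Gouveia et al. (2023) is their Theorem 2, on vehicle capacities. Its proof is already short. We follow their argument on a four-customer instance so that both halves are proved here.

**Theorem 3.** *There is an instance with a depot-consistent candidate solution that satisfies (2), (3) and (4) and is infeasible for the MDSDVRP.*

## 5 Conclusions

The failure of the multi-leg PF constraints has a simple cause. To satisfy them, it suffices that each depot has its own edge-disjoint subgraph in which every edge lies on a cycle. A decomposition into routes also requires a parity condition, and this condition is lost when solutions are averaged. An exact description of the feasible solutions by linear constraints therefore needs integer variables beyond $(x,y,z)$. We do not determine how many are needed.

## Appendix

## A Proofs

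### A.1 Proofs of Section 3.1 (path-forcing based constraints)

*Proof of Theorem 1.* Depots and hubs have degree six and leaves have degree two, which gives (1b)–(1d). The bounds (1h)–(1k) hold by inspection. The customer edges form two disjoint stars, on $A=\{3,\dots,7\}$ and $B=\{8,\dots,12\}$. Thus, for nonempty $S\subseteq C$ we have $\bar x(E(S))\le|S|-1\le\bar z(S)-1$. Since $Q=q(C)$, this gives (1e), (2) and (3), and no vehicle can be overloaded.

Consider any constraint (4). As the sets $I_j$ are disjoint, its left-hand side contains at most one edge $\{d,i\}$ for each depot $d\in D'$, and this edge has $i\in S$. If $\bar x_{di}=1$, the edge lies on a triangle in a diamond of $d$. This triangle has its nodes in $C\cup D'$, with $i\in S$ and $d\notin S$, so two of its edges are counted on the right-hand side. Triangles of different depots share no edge. Hence (4) holds.

Finally, no edge used by $\bar x$ joins $A$ to $B$. In a decomposition of $\bar x$ into routes, the customers of each route would therefore lie all in $A$ or all in $B$. Each route would then contribute zero or two to $\bar x(\delta(1,A))$. But $\bar x(\delta(1,A))=3$. □

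*Proof of Corollary 1.* The right-hand side of (4) is at most $x(\delta(S))$, which equals $2\big(z(S)-y(S)-x(E(S))\big)$ by summing (1b) over $S$. Hence (4) implies (5), and the point of Theorem 1 satisfies both families. □

### A.2 Proofs of Section 3.2 (arbitrary valid inequalities)

*Proof of Theorem 2.* A diamond can be served by the single route $(d,u,h,v,d)$ or by the two routes $(d,u,h,d)$ and $(d,v,h,d)$. The first option does not use edge $\{d,h\}$ and the second uses it twice. Both use each of the other four edges once.

Let $x^+$ use two routes in $T_{1,3}$ and $T_{2,8}$ and one route in each of the other two diamonds. Let $x^-$ make the opposite choice in every diamond. Then $\bar x=(x^++x^-)/2$.

In both solutions, each depot starts three routes, each hub is visited three times, and each leaf is visited once. Both use the same customer edges as $\bar x$ and traverse no depot edge more than twice. Thus $(x^+,\bar y,\bar z)$ and $(x^-,\bar y,\bar z)$ are candidate solutions. Delivering three units at each leaf visit and one unit at each hub visit shows that they are feasible. □

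*Proof of Corollary 2.* Extend $(x^+,\bar y,\bar z)$ and $(x^-,\bar y,\bar z)$ to solutions of the system. The average of these two extensions also solves the system, and it extends $(\bar x,\bar y,\bar z)$. □

### A.3 Proofs of Section 4 (capacity constraints)

*Proof of Theorem 3.* Let $D=\{1\}$, $C=\{2,3,4,5\}$, $K=2$, $Q=7$, $q_2=2$, and $q_3=q_4=q_5=4$. Let $x$ be the sum of the routes $(1,3,2,4,1)$ and $(1,5,2,1)$, and let $y=0$. Then $z_1=z_2=2$ and $z_3=z_4=z_5=1$. The customer edges form a star with center 2, and $(x,y,z)$ is a depot-consistent candidate solution. There is only one depot and each used depot edge lies on a triangle, so (4) holds as in the proof of Theorem 1.

If $2\in S$, then $x(E(S))=|S|-1=z(S)-2$ and $q(S)\le 14=2Q$. If $2\notin S$, then $x(E(S))=0$ and $z(S)=|S|\ge\lceil q(S)/Q\rceil$. Hence (2) holds, and so does (3).

Every decomposition of $x$ has two routes and visits each of the customers 3, 4 and 5 exactly once. One route must therefore serve two of them in full and carry at least $8>Q$ units. □
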